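\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{scheme}{Scheme}[section]
\setlist[enumerate]{leftmargin=17pt,label=\alph*)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hx}{\hat x}
\newcommand{\avg}{\operatorname{avg}_i}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\Tq}{T^{\rm quad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\MA}{{\tt MiFedADMM}}
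\newcommand{\ADMM}{{\tt FedADMM}}

\begin{document}

\title{Tight Communication Complexity of Multi-Step Inertial ADMM\\ for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is a standard solver for federated learning. In a recent variant, MiFedADMM, the server extrapolates along the last $s$ increments of its aggregate. Experiments favor larger $s$, but the existing theory covers only $s=1$ and shows no gain over $s=0$. We determine what multi-step inertia can achieve. Consider $N$ smooth, possibly nonconvex local losses whose average is strongly convex, with condition number $\kappa$. In each round, $S\le N/2$ random clients run $k_0$ local ADMM iterations. Put $k=\max\{k_0,2\}$. For $\kappa\gtrsim N^2$ and $s\gtrsim N/S$, the best penalty and the best constant nonnegative inertial coefficients need
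\[
\Theta\left(\frac{\kappa N}{S\,(Ss)^{1-1/k}}+\frac{(\kappa N)^{2k/(3k-1)}}{S}\right)
\]
rounds per constant-factor reduction of the error. Thus multi-step inertia lowers the exponent of $\kappa$ from $1$ to $4/5,3/4,8/11,\dots$, with limit $2/3$ as the local work grows. No bounded number of inertial steps lowers the exponent, and no real coefficients of any length improve on the second term. On quadratic problems, with $N$ fixed and negative coefficients allowed, $\Theta(\log^2\kappa)$ steps are necessary and sufficient to attain it.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients train one model through a central server without sharing their data \cite{mcmahan}. Training proceeds in communication rounds (CRs). In each CR the server reaches only some of the clients, and the number of CRs is the usual measure of cost. If client $i\in[N]:=\{1,\dots,N\}$ has the loss $f_i:\R^n\to\R$, the task is
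\begin{equation}\label{prob}
\min_x\ f(x):=\frac1N\sum_{i=1}^Nf_i(x).
\end{equation}

Local gradient steps drift toward the minimizers of the individual $f_i$ when the data are heterogeneous \cite{scaffold}. The alternating direction method of multipliers (ADMM) \cite{boyd} corrects this drift with the multipliers of the consensus problem
\begin{equation}\label{cons}
\min_{x,y_i}\ \frac1N\sum_{i=1}^Nf_i(y_i)\qquad{\rm s.t.}\quad y_i=x,\quad i\in[N].
\end{equation}
This approach underlies {\tt FedPD} \cite{fedpd}, {\tt FedDR} \cite{feddr}, {\tt FedDyn} \cite{feddyn} and \ADMM\ \cite{zhou}. The last of these allows nonconvex losses, partial participation and $k_0$ local ADMM iterations per CR.

Li, Wang, Yan, Yan and Han \cite{li} recently proposed \MA. It leaves the clients of \ADMM\ unchanged, while the server adds a combination of the last $s$ increments to its aggregate. In their experiments, three inertial steps beat two, and two beat one. Their analysis treats $s=1$ and gives the same order of convergence as \ADMM; the multi-step case is left open. The question behind the method is therefore unanswered: does a longer inertial memory provably save CRs, and how many can it save?

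Multi-step inertia goes back to Polyak \cite{polyak}. Convergence theorems are available for forward--backward and fixed-point iterations \cite{liang,dong}, where the advantage over one step is supported mainly by numerical evidence. In FL, Zaccone et al.\ \cite{ghbm} average the momentum over several rounds to counter heterogeneity under cyclic participation. Closest to us in spirit is the work on stochastic gradient descent for quadratics with power-law spectra. There, bounded memory with constant parameters cannot change the exponent of the rate \cite{yv}, whereas infinite memory can, and it admits root-exponentially accurate finite approximations \cite{corner}. Trade-offs between rate and additive noise are studied in \cite{mohammadi}. These results do not cover \MA, whose errors come from randomly stale primal and dual variables.

Our question differs from that of the fastest method for \eqref{prob}. With convex $f_i$ and condition number $\kappa$, {\tt FedDyn} needs $O((N/S+\kappa)\log(1/\epsilon))$ CRs with $S$ clients each \cite{dai}. With strongly convex $f_i$, a $\sqrt\kappa$ dependence is possible \cite{gcs}. For nonconvex $f_i$, {\tt KatyushaX} \cite{katx} needs $O((N+N^{3/4}\sqrt\kappa)\log(1/\epsilon))$ component gradients, using a full gradient and one momentum step per epoch. We ask what a fixed server-side extrapolation can do for ADMM with nonconvex clients and no full synchronization. It turns out to give a polynomial acceleration, which provably stops short of $\sqrt\kappa$.

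Let $k=\max\{k_0,2\}$. We prove the following.
\begin{enumerate}
\item \textbf{Acceleration}. With equal coefficients in $(0,1/2)$, the pattern used in the experiments of \cite{li}, \MA\ converges linearly, and its speed-up grows like $(Ss)^{1-1/k}$ until it saturates (Theorem~\ref{thm:upper}). The local losses need not be convex, quadratic or similar.

\item \textbf{Matching lower bounds}. For $S\le N/2$, $\kappa\gtrsim N^2$ and $s\gtrsim N/S$, this rate is optimal over all penalties and all nonnegative coefficients, up to absolute constants, jointly in $\kappa,N,S,s$ and $k_0$. The saturated value $(\kappa N)^{2k/(3k-1)}/S$ is optimal over all real coefficients of any length (Theorems~\ref{thm:lower} and~\ref{thm:main}).

\item \textbf{Memory}. Fix $N$ and $S$. Every bounded $s$ needs $\Omega(\kappa)$ CRs per constant-factor reduction of the error. Nonnegative coefficients reach the optimal rate with $\Theta(\kappa^{k/(3k-1)})$ steps and no fewer. On quadratics, signed coefficients reach it with $\Theta(\log^2\kappa)$ steps and no fewer (Theorem~\ref{thm:signed}).
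\end{enumerate}
The upper bound in a) adapts linear coupling \cite{coupling} to a window of $s$ rounds. The lower bounds use two ideas from control theory: the $H^2$ criterion for multiplicative noise \cite{willems}, which also appears in \cite{yv,corner}, and theorems on omitted values of analytic functions, as in simultaneous stabilization \cite{blondel}.

Section~\ref{sec2} fixes notation and assumptions, and Section~\ref{sec3} describes the algorithm. Section~\ref{sec4} states the results, and Section~\ref{sec5} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec2}
This section collects our conventions and specifies the problem class.

\subsection{Notation}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\avg:=\frac1N\sum_{i=1}^N$, and $\triangle z_t:=z_{t+1}-z_t$. The index $t$ counts CRs, and $\E_t$ is the expectation given the client selections before round $t$. The participation rate is $\rho:=S/N$. Throughout,
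\[
N\ge3,\qquad k:=\max\{k_0,2\}.
\]
The letters $c,C$ denote positive constants that may change between occurrences, and $u\asymp v$ means $cv\le u\le Cv$. Unless stated otherwise, these constants and those in $O(\cdot)$ are absolute.

\subsection{Assumptions}
\begin{assumption}\label{ass1}
Each $\nabla f_i$ is $L$-Lipschitz. The functions $f_i$ may be nonconvex.
\end{assumption}
\begin{assumption}\label{ass2}
The average $f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
An \emph{instance} consists of losses satisfying both assumptions, in any dimension, and a starting point $x^\circ$. We put $\kappa:=L/\mu$ and denote the minimizer of $f$ by $x^*$.

\section{Multi-step inertial ADMM for FL}\label{sec3}
We recall the method of \cite{li} and then eliminate its multipliers.

\subsection{Algorithmic design}
Algorithm~\ref{alg} is \MA\ for \eqref{cons} with constant inertial coefficients and exactly solved subproblems. In the notation of \cite{li} we take $p_i=1/N$ and $\beta_i=\beta/N$, and we scale the multipliers by $N$. The penalty condition of \cite{li} then reads $\beta\ge3L$. We allow every $\beta>L$, the range in which Assumption~\ref{ass1} guarantees that the subproblems have unique solutions.

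\begin{algorithm}[ht]
\caption{\MA}\label{alg}
\KwIn{$x^\circ$; integers $S,k_0,s\ge1$; $\beta>L$; $a=(a_0,\dots,a_{s-1})\in\R^s$.}
\textbf{Initialize}: $y_{i,0}=x^\circ$ and $\lambda_{i,0}=-\nabla f_i(x^\circ)$ for $i\in[N]$; $\hx_t=x^\circ$ for $t<0$.\\
\For{$t=0,1,2,\dots$}{
\textbf{Global updates}: the server computes
\[
\hx_t=\avg\,(y_{i,t}+\lambda_{i,t}/\beta),\qquad
x_t=\hx_t+\sum_{j=0}^{s-1}a_j(\hx_{t-j}-\hx_{t-j-1}),
\]
and sends $x_t$ to a set $\mathcal N_t$ of $S$ clients.\\
\textbf{Local updates}: client $i\in\mathcal N_t$ starts from $(y,\lambda)=(y_{i,t},\lambda_{i,t})$ and repeats $k_0$ times
\[
y\leftarrow\arg\min_{y'}\ f_i(y')+\ip{\lambda}{y'-x_t}+\tfrac\beta2\|y'-x_t\|^2,\qquad
\lambda\leftarrow\lambda+\beta(y-x_t).
\]
The result is $(y_{i,t+1},\lambda_{i,t+1})$. The other clients keep their variables.
}
\end{algorithm}

\subsection{Structure of the local updates}
The algorithm commutes with translations, so we take $x^*=0$ and $f(x^*)=0$. Define
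\[
F_i:=\frac{f_i}\beta,\quad F:=\frac f\beta,\quad \ell:=\frac L\beta,\quad m:=\frac\mu\beta,\quad q:=\frac{\ell}{1-\ell},\quad G_i(y):=y-\nabla F_i(y).
\]
Let $y_{i,t}^+$ be the model that client $i$ would compute in round $t$ if it were selected.

\begin{lemma}\label{lem:local}
We have $\hx_t=\avg G_i(y_{i,t})$ for $t\ge0$. One local iteration maps $y$ to the solution $y'$ of
\begin{equation}\label{local}
y'-x_t=\nabla F_i(y)-\nabla F_i(y').
\end{equation}
Consequently $\|y_{i,t}^+-x_t\|\le q^{k_0}\|y_{i,t}-x_t\|$.
\end{lemma}
\begin{proof}
The optimality condition of the subproblem and the multiplier update give $\lambda=-\nabla f_i(y)$ after every local iteration. This also holds initially, and the first two claims follow. By \eqref{local}, $\|y'-x_t\|\le\ell(\|y-x_t\|+\|y'-x_t\|)$, which gives the third.
\end{proof}

\begin{remark}
If $q<1$, then $y_{i,t}^+\to x_t$ as $k_0\to\infty$. The limiting method is Finito/MISO \cite{finito,miso} with multi-step inertia.
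\end{remark}

\section{Convergence analysis}\label{sec4}
Assumptions~\ref{ass1} and~\ref{ass2} are in force from now on. Clients are selected as in the experiments of \cite{li}.

\begin{scheme}
The sets $\mathcal N_t$ are independent and uniformly distributed among the subsets of $[N]$ of size $S$.
\end{scheme}

\begin{definition}
The \emph{decay time} $T(\beta,a)$ is the infimum of the numbers $T>0$ such that $\sup_te^{t/T}\E\|x_t-x^*\|^2<\infty$ on every instance, with $\inf\emptyset=\infty$. Its optimal values are
\[
T_s^+:=\inf_{\beta>L,\ a\in[0,\infty)^s}T(\beta,a),\qquad
T_s:=\inf_{\beta>L,\ a\in\R^s}T(\beta,a),\qquad T_\infty:=\inf_sT_s.
\]
We define $\Tq(\beta,a)$ and $\Tq_s$ in the same way, using only instances with quadratic $f_i$.
\end{definition}
Thus $T$ is the coefficient of $\log(1/\epsilon)$ in the worst-case number of CRs. The parameters may be tuned with knowledge of $L,\mu,N,S$ and $k_0$.

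\subsection{Accelerated linear convergence}
Put
\[
g_t:=\nabla F(x_t),\qquad v_t:=x_t-\hx_t,\qquad V_t:=\avg\|y_{i,t}-x_t\|^2,\qquad U_t:=(1+\ell)^2(1+q)^2V_t.
\]
The first lemma shows that the aggregate follows a gradient estimate whose bias and variance are controlled by the staleness $V_t$.

\begin{lemma}\label{lem:basic}
Let $\ell\le1/2$ and $a\in\R^s$. For $t\ge0$ the following hold.
\begin{enumerate}
\item We have $\triangle\hx_t=\rho(v_t-d_t)$ with $d_t=g_t+b_t+\xi_t$, where $b_t$ is determined before $\mathcal N_t$ is drawn, $\E_t\xi_t=0$, and
\[
\|b_t\|\le2q^{k_0}\sqrt{V_t},\qquad \rho\,\E_t\|\xi_t\|^2\le\frac{1-\rho}{N-1}U_t,\qquad \E_t\|\triangle\hx_t\|^2\le\rho^2U_t.
\]
\item If $k_0\ge2$, put $h_t:=0$ and $b'_t:=b_t$. If $k_0=1$, put $h_t:=\avg\nabla F_i(y_{i,t})$ and $b_t':=\avg\nabla F_i(y_{i,t}^+)-g_t$. In both cases
\[
b_t=b_t'+\E_t\triangle h_t/\rho,\qquad\|b_t'\|\le2q^k\sqrt{V_t},\qquad\E_t\|\triangle h_t\|^2\le4\rho^2\ell^2V_t.
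\]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:basic}.
\end{proof}

Let $g^\circ:=\nabla F(x^\circ)$. For $t<0$ we set $x_t=x^\circ$, $v_t=\xi_t=0$, $g_t=g^\circ$, $d_t=-\triangle\hx_t/\rho$ and $b_t=d_t-g_t$. Then $d_{-1}=g^\circ/\rho$, $d_t=0$ for $t<-1$, and the two identities in a) hold for all integers $t$.

Equal coefficients admit a quadratic Lyapunov function. Its decrease contains a multiple of $\|v_t\|^2$, which will absorb the sampling noise.

\begin{lemma}\label{lem:lyap}
Let $a_j=\theta/(\rho s)$ for all $j$, where $\theta=1-\varepsilon\in(0,1)$, and let $0\le\alpha\le\varepsilon$. Define
\begin{gather*}
\pi_t:=\alpha\hx_t+\frac\theta s\sum_{j=1}^s(\hx_t-\hx_{t-j}),\qquad
D_t:=\frac\theta s\sum_{j=1}^s\|\hx_t-\hx_{t-j}\|^2,\\
\cL_t:=\|\pi_t\|^2+(\varepsilon-\alpha)(\alpha\|\hx_t\|^2+D_t).
\end{gather*}
Then, for $t\ge0$,
\begin{align}
\triangle\pi_t&=-\rho d_t-(\varepsilon-\alpha)\triangle\hx_t,\label{dpi}\\
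\triangle\cL_t&\le-2\rho\ip{d_t}{\pi_t}+\rho^2\|d_t\|^2-(\varepsilon-\alpha)\rho^2s\|v_t\|^2,\label{dL}\\
\pi_t&=\alpha x_t+\frac\theta s\sum_{j=1}^s(x_t-x_{t-j}+d_{t-j})+(\varepsilon-\alpha)v_t.\label{couple}
\end{align}
\end{lemma}
\begin{proof}
The computation is in Appendix~\ref{app:lyap}.
\end{proof}

Identity \eqref{couple} lets us apply the convexity of $f$ between $x_t$ and each of the previous $s$ broadcasts. This yields a non-asymptotic rate for the last iterate.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Let $1\le S\le N$ and $B:=Ss\ge\max\{2N,C\}$. Choose
\[
a_0=\dots=a_{s-1}=\frac NB\Big(1-\frac{50}B\Big)\in\Big(0,\frac12\Big),\qquad\beta\ge CLB^{1/k}.
\]
Then, for all $t\ge0$,
\[
\E f(x_t)-f(x^*)\le\frac{Cs^2}{(1+\gamma)^t}\big(f(x^\circ)-f(x^*)\big),\qquad
\gamma=c\rho\min\Big\{\frac{\mu B}\beta,\frac N{B^2}\Big\}.
\]
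\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The coefficients sum to nearly $1/\rho$, which can be much larger than $1$. Only a fraction $\rho$ of the clients receives the extrapolated point, so the effective momentum is $\rho\sum_ja_j=1-50/B$. A longer window averages out the sampling noise and lets this momentum approach $1$.
\end{remark}

\subsection{Lower bounds}
Three effects limit the acceleration. Sampling noise limits it for every memory length, which gives a) below. Unfinished local iterations create a lag that depends on curvatures unknown to the server, which gives b). A short memory cannot average out the noise, which gives c) and d).

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for $S\le N/2$, $\kappa\ge C$, $\beta>L$, $s\ge1$ and $a\in\R^s$, the number $\rho\,\Tq(\beta,a)+1$ is at least each of the following:
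\begin{enumerate}
\item $c\,(\beta/\mu)^{2/3}N^{-1/3}$;
\item $c\,(\beta/\mu)(cL/\beta)^k$;
\item $c\,\beta/(\mu Ss)$, provided that all $a_j\ge0$;
\item $(\beta/\mu)\,e^{-C_S\sqrt s}$, where $C_S$ depends only on $S$.
\end{enumerate}
The hard instances are one-dimensional. In a), c) and d), all clients hold the same convex loss.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Optimal communication complexity}
Bound b) decreases in $\beta$, while a) and c) increase. The best compromise matches Theorem~\ref{thm:upper}, and this is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $k_0\ge1$, $S\le N/2$ and $\kappa\ge CN^2$.
\begin{enumerate}
\item If $Ss\ge\max\{2N,C\}$, then
\[
T_s^+\asymp\frac{\kappa N}{S\,(Ss)^{1-1/k}}+\frac{(\kappa N)^{2k/(3k-1)}}S .
\]
The lower bound holds for every $s\ge1$.
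\item Over real coefficients of any length,
\[
T_\infty\asymp\frac{(\kappa N)^{2k/(3k-1)}}S .
\]
\end{enumerate}
The upper bounds are attained by the equal coefficients of Theorem~\ref{thm:upper}, on at most $s$ steps in case a). The lower bounds hold already on quadratic instances.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:main} and Theorem~\ref{thm:lower} d) immediately separate multi-step from single-step inertia.

\begin{corollary}
Fix $N$, $S\le N/2$ and $k_0$, and let $\kappa\to\infty$.
\begin{enumerate}
\item For every fixed $s$, $T_s=\Omega(\kappa)$. This includes \ADMM\ and its single-step inertial variant.
\item $T_\infty=\Theta(\kappa^{2k/(3k-1)})$. For $k_0=1,2,3,4$ the exponent is $4/5,\,4/5,\,3/4,\,8/11$.
\item $T_s^+=O(T_\infty)$ if and only if $s=\Omega(\kappa^{k/(3k-1)})$.
\end{enumerate}
\end{corollary}

\begin{remark}
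The constants in Theorem~\ref{thm:main} do not depend on $k_0$. For $k_0\ge\log(\kappa N)$ it gives $T_\infty\asymp(\kappa N)^{2/3}/S$, so further local work gains at most a constant factor. Local iterations alone leave the exponent of $\kappa$ at $1$; they improve it only together with a growing memory.
\end{remark}

\subsection{Signed coefficients and short memory}
By Theorem~\ref{thm:main} b), negative coefficients cannot improve the order of the best rate. On quadratic problems they do reduce the required memory from a power of $\kappa$ to $\log^2\kappa$.

\begin{theorem}\label{thm:signed}
Let $S\le N/2$. There are $c,C>0$, depending only on $N$, such that for all $k_0\ge1$, $\kappa\ge C$ and $s\ge C$,
\[
c\big(\kappa e^{-C\sqrt s}+\kappa^{2k/(3k-1)}\big)\le\Tq_s\le C\big(\kappa e^{-c\sqrt s}+\kappa^{2k/(3k-1)}\big).
\]
Hence $O(\log^2\kappa)$ inertial steps attain the optimal rate on quadratics, and $\Omega(\log^2\kappa)$ steps are needed for any fixed exponent below $1$.
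\end{theorem}
\begin{proof}
The coefficients are constructed in Appendix~\ref{app:signed}.
\end{proof}

\section{Conclusion}\label{sec5}
We have determined, up to absolute constants, the optimal linear rate of \MA\ on ill-conditioned strongly convex sums of smooth nonconvex losses under random partial participation. Multi-step inertia gives a polynomial saving that single-step inertia cannot give. The optimal exponent of the condition number is $2k/(3k-1)$, and equal coefficients attain it.

The results concern constant coefficients and exact subproblem solutions, and the matching bounds require $\kappa\gtrsim N^2$. Time-varying or adaptive coefficients are outside the scope of the lower bounds. We also do not know whether the short memory of Theorem~\ref{thm:signed} suffices for nonquadratic losses.

\appendix
\section{Some basics}
For fixed vectors $u_1,\dots,u_N$ with mean $\bar u$, sampling without replacement gives
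\begin{equation}\label{sample}
\E\Big\|\frac1S\sum_{i\in\mathcal N_t}u_i-\bar u\Big\|^2=\frac{1-\rho}{\rho(N-1)}\avg\|u_i-\bar u\|^2.
\end{equation}
The function $F$ is $\ell$-smooth and $m$-strongly convex, with minimum $F(0)=0$. Hence \cite[Section 2.1]{nesterov}
\begin{gather}
\ip{\nabla F(x)}{x-y}\ge F(x)-F(y)+\tfrac1{2\ell}\|\nabla F(x)-\nabla F(y)\|^2,\label{coco}\\
\ip{\nabla F(x)}x\ge F(x)+\tfrac m2\|x\|^2,\qquad\|\nabla F(x)\|^2\le2\ell F(x),\qquad m\|x\|^2\le2F(x).\label{sc}
\end{gather}

Given $R\ge1$ and a horizon $K\le\infty$, we measure random sequences by
\[
\nn z:=\Big(\sum_{t=0}^KR^{2t}\,\E\|z_t\|^2\Big)^{1/2}.
\]
For $K<\infty$ all such norms are finite, since there are finitely many selections. We identify a sequence with its generating series $\sum_tz_tw^t$, so a power series $\Gamma(w)=\sum_{j\ge0}\Gamma_jw^j$ acts by convolution. Suppose that $\Gamma$ is analytic on $|w|\le R$ and that $z$ and $\xi$ vanish for $t<0$, with $\xi$ a martingale difference sequence. Parseval's identity and orthogonality give
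\begin{equation}\label{filter}
\nn{\Gamma z}\le\max_{|w|=R}|\Gamma|\;\nn z,\qquad
\nn{\Gamma\xi}^2\le\Big(\frac1{2\pi}\int_0^{2\pi}|\Gamma(Re^{\mathrm i\phi})|^2d\phi\Big)\nn\xi^2.
\end{equation}

We need two facts from complex analysis. First, a polynomial $\chi$ of degree at most $d$ satisfies
\begin{equation}\label{growth}
\max_{|w|=r'}|\chi|\le(r'/r)^d\max_{|w|=r}|\chi|,\qquad 0<r\le r',
\end{equation}
by the maximum principle applied to $w^d\chi(1/w)$. Second, Schottky's theorem \cite[Chapter XII]{conway} says the following. If a function is analytic on a disc, omits the values $0$ and $1$, and has modulus at most $1$ at the center, then it is bounded by an absolute constant on the concentric disc of half the radius.

\section{Proofs of the results in Section \ref{sec4}}
Symbols introduced within a proof are local to that proof.

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
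\begin{proof}
a) Put $u_i:=G_i(y_{i,t}^+)-G_i(y_{i,t})$. By Lemma~\ref{lem:local}, $\triangle\hx_t=\frac\rho S\sum_{i\in\mathcal N_t}u_i$ and $\avg\|u_i\|^2\le U_t$. Define
\[
b_t:=\avg\big(G_i(x_t)-G_i(y_{i,t}^+)\big),\qquad\xi_t:=\avg u_i-\frac1S\sum_{i\in\mathcal N_t}u_i .
\]
Then $\avg u_i=v_t-g_t-b_t$, which proves the identity. The three bounds follow from Lemma~\ref{lem:local}, from \eqref{sample} and from Jensen's inequality, respectively.

b) Only $k_0=1$ needs proof. By \eqref{local},
\[
b_t=b_t'+\avg(x_t-y_{i,t}^+)=b_t'+\avg\big(\nabla F_i(y_{i,t}^+)-\nabla F_i(y_{i,t})\big)=b_t'+\E_t\triangle h_t/\rho .
\]
Moreover $\|b_t'\|\le\ell q\sqrt{V_t}\le q^2\sqrt{V_t}$. Jensen's inequality gives $\E_t\|\triangle h_t\|^2\le\rho^2\ell^2(1+q)^2V_t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lyap}}\label{app:lyap}
\begin{proof}
For equal coefficients the extrapolation telescopes: $\rho v_t=\frac\theta s(\hx_t-\hx_{t-s})$. Put
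\[
\zeta_t:=\hx_t-\frac\theta s\sum_{j=1}^s\hx_{t-j},\qquad P_t:=\|\hx_t\|^2-\frac\theta s\sum_{j=1}^s\|\hx_{t-j}\|^2 .
\]
Then $\triangle\zeta_t=\triangle\hx_t-\rho v_t=-\rho d_t$ and $\pi_t=\zeta_t-(\varepsilon-\alpha)\hx_t$, which proves \eqref{dpi}.

With $\delta_t:=\pi_t-\alpha\hx_t$ we have $\zeta_t=\varepsilon\hx_t+\delta_t$ and $P_t=\varepsilon\|\hx_t\|^2+2\ip{\hx_t}{\delta_t}-D_t$. Expanding the squares gives
\[
\cL_t=\|\zeta_t\|^2-(\varepsilon-\alpha)P_t.
\]
Next, since $\triangle\hx_t=\frac\theta s(\hx_t-\hx_{t-s})-\rho d_t$,
\begin{align*}
\triangle P_t&=2\ip{\hx_t}{\triangle\hx_t}+\|\triangle\hx_t\|^2-\frac\theta s\big(\|\hx_t\|^2-\|\hx_{t-s}\|^2\big)\\
&=\frac\theta s\|\hx_t-\hx_{t-s}\|^2-2\rho\ip{d_t}{\hx_t}+\|\triangle\hx_t\|^2
\ \ge\ \rho^2s\|v_t\|^2-2\rho\ip{d_t}{\hx_t}.
\end{align*}
Together with $\|\zeta_{t+1}\|^2-\|\zeta_t\|^2=-2\rho\ip{d_t}{\zeta_t}+\rho^2\|d_t\|^2$, this proves \eqref{dL}.

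Finally, $x_t-d_t=\hx_t+\triangle\hx_t/\rho$ for every integer $t$. Summing over the window gives
\[
\frac\theta s\sum_{j=1}^s\hx_{t-j}=\frac\theta s\sum_{j=1}^s(x_{t-j}-d_{t-j})-v_t .
\]
Substituting this and $\hx_t=x_t-v_t$ into the definition of $\pi_t$ gives \eqref{couple}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Let $\iota>0$ be a small absolute constant, fixed at the end. The constants in $O(\cdot)$ do not depend on $\iota$. Suppose $B\ge\max\{2N,\iota^{-2}\}$ and $\beta\ge2LB^{1/k}/\iota$, and put
\[
\varepsilon:=\frac{50}B,\qquad\gamma:=\iota\rho\min\Big\{mB,\frac N{B^2}\Big\},\qquad\alpha:=2\gamma s .
\]
Since $\rho s=B/N$, the coefficients are those of Lemma~\ref{lem:lyap}, and
\begin{equation}\label{par}
\gamma\le\frac{\iota\rho}N,\quad\alpha\le\frac{2\iota}B,\quad\frac\alpha m\le\frac{2\iota B^2}N,\quad(1+\gamma)^s\le1+\alpha,\quad\ell\le q\le\iota,\quad q^{2k_0}\le q^k\le\frac{\iota^2}B .
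\end{equation}
Fix $K<\infty$, take $R^2=1+\gamma$, and write $\omega_t:=(1+\gamma)^t$ and $F^\circ:=F(x^\circ)$. Sums over $t$ run from $0$ to $K$. We compare the error terms with
\[
M^2:=\nn g^2+\nn v^2/N .
\]

\underline{Bound the staleness.} Let $\bar y_t:=\avg y_{i,t}$, $W_t:=\avg\|y_{i,t}-\bar y_t\|^2$ and $e_t:=x_t-\bar y_t$. Then $V_t=W_t+\|e_t\|^2$. Since $e_t=v_t-\avg\nabla F_i(y_{i,t})$, we have $\|e_t\|\le\|v_t\|+\|g_t\|+\ell\sqrt{V_t}$. The mean minimizes the mean squared distance, so
\[
\E_tW_{t+1}\le\E_t\avg\|y_{i,t+1}-\bar y_t\|^2\le(1-\rho)W_t+\rho\big(\|e_t\|+q\sqrt{V_t}\big)^2 .
\]
Multiply by $\omega_{t+1}$, sum, and use $W_0=0$. This gives $\nn{\sqrt W}^2\le\frac{1+\gamma}{1-\gamma/\rho}(\nn e+q\nn{\sqrt V})^2$. Therefore
\[
\nn{\sqrt V}\le(\sqrt2+O(\iota))\big(\nn v+\nn g+2\iota\nn{\sqrt V}\big),
\]
and for small $\iota$,
\begin{equation}\label{stale}
\nn{\sqrt V}\le\nn{\sqrt U}\le\tfrac32(\nn v+\nn g)=O(\sqrt NM).
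\end{equation}
We also have $D_t\le s\sum_{j=1}^s\|\triangle\hx_{t-j}\|^2$ and $\triangle\hx_{-1}=-g^\circ$. Lemma~\ref{lem:basic}, \eqref{par} and $\varepsilon\sqrt N\le50\iota$ now give
\begin{equation}\label{small}
\begin{gathered}
\nn b=O(\iota M),\qquad\nn{b'}=O(\iota\sqrt NM/B),\qquad\varepsilon\nn v=O(\iota M),\\
\varepsilon\nn{\triangle\hx}=O(\iota\rho M),\qquad\nn{\sqrt D}=O\big(BM/\sqrt N+s\|g^\circ\|\big).
\end{gathered}
\end{equation}

\underline{Bound the noise.} By \eqref{stale}, $(\nn v+\nn g)^2\le\frac87\nn g^2+8\nn v^2$ and $N\ge3$,
\[
\rho\nn\xi^2\le\tfrac97(1-\rho)\nn g^2+27\nn v^2/N .
\]
Since $\nn d^2=\nn{g+b}^2+\nn\xi^2$, it follows that
\begin{equation}\label{noise1}
\rho\nn d^2\le\tfrac97\nn g^2+27\nn v^2/N+O(\iota M^2).
\end{equation}
Let $\bar\xi_t:=\frac\theta s\sum_{j=1}^s\xi_{t-j}$. The $\xi_t$ are orthogonal, so
\begin{equation}\label{noise2}
\nn{\bar\xi}^2\le\frac2s\nn\xi^2\le\frac{2N}{B(N-1)}\cdot\frac92\big(\nn v^2+\nn g^2\big)\le7\nn v^2/N+O(\iota M^2).
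\end{equation}

\underline{Correct the Lyapunov function.} Define
\[
\widetilde\cL_t:=\cL_t+2\ip{h_t}{\pi_t}+\|h_t\|^2=\|\pi_t+h_t\|^2+(\varepsilon-\alpha)(\alpha\|\hx_t\|^2+D_t)\ge0 .
\]
Then $\triangle\widetilde\cL_t=\triangle\cL_t+2\ip{\triangle h_t}{\pi_t}+r_t$, where
\[
r_t:=2\ip{h_t}{\triangle\pi_t+\triangle h_t}+\ip{\triangle h_t}{2\triangle\pi_t+\triangle h_t}.
\]
By \eqref{dL}, Lemma~\ref{lem:basic} b) and $(\varepsilon-\alpha)\rho s\ge49/N$,
\begin{equation}\label{step}
\E_t\triangle\widetilde\cL_t\le-2\rho\ip{g_t+b_t'}{\pi_t}+\rho^2\E_t\|d_t\|^2-\frac{49\rho}N\|v_t\|^2+\E_tr_t .
\end{equation}
We claim that
\begin{equation}\label{rem}
\nn h=O(M),\qquad\sum_t\omega_t\E r_t\le O(\iota\rho M^2).
\end{equation}
For $k_0\ge2$ both left sides vanish. For $k_0=1$ we have $\ell\le\iota/\sqrt B$. Hence $\nn{h-g}\le\ell\nn{\sqrt V}=O(\iota M)$ and $\nn{\triangle h}=O(\iota\rho M)$. By \eqref{dpi}, \eqref{small} and \eqref{noise1}, $\nn{\triangle\pi}=O(M)$. So the second term of $r_t$ contributes $O(\iota\rho M^2)$. For the first term we use
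\[
\E_t(\triangle\pi_t+\triangle h_t)=-\rho(g_t+b_t')-(\varepsilon-\alpha)\E_t\triangle\hx_t,
\]
the inequality $-\ip{h_t}{g_t}\le\|h_t-g_t\|\|g_t\|$, and \eqref{small}. This proves \eqref{rem}.

\underline{Bound $\ip{g_t}{\pi_t}$.} By \eqref{coco} and Young's inequality,
\[
\ip{g_t}{x_t-x_{t-j}+g_{t-j}}\ge F(x_t)-F(x_{t-j})+(1-\ell/2)\|g_t\|^2 .
\]
Let $\bar b_t:=\frac\theta s\sum_{j=1}^sb_{t-j}$. Then \eqref{couple} and \eqref{sc} give
\begin{align*}
\ip{g_t}{\pi_t}\ge{}&(\alpha+\theta)F(x_t)-\frac\theta s\sum_{j=1}^sF(x_{t-j})+\frac{\alpha m}2\|x_t\|^2+\theta(1-\ell/2)\|g_t\|^2\\
&-\|g_t\|\big(\|\bar b_t\|+\|\bar\xi_t\|+\varepsilon\|v_t\|\big).
\end{align*}
Since $\theta(1+\gamma)^s\le\alpha+\theta$, the weighted sum of the terms containing $F$ is at least $\theta\omega_KF(x_K)-2sF^\circ$. Accounting for negative indices, and using $1/\rho\le s$, we have $\nn{\bar b}^2\le2\nn b^2+O(sF^\circ/\rho)$. Finally $\nn g\nn{\bar\xi}\le\frac16\nn g^2+\frac32\nn{\bar\xi}^2$. With \eqref{small} and \eqref{noise2} we obtain
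\begin{equation}\label{conv}
\begin{split}
2\rho\sum_t\omega_t\E\ip{g_t}{\pi_t}\ge{}&2\rho\theta\omega_K\E F(x_K)+\rho\alpha m\nn x^2+\tfrac53\rho\nn g^2-21\rho\nn v^2/N\\
&-O(\iota\rho M^2+sF^\circ/\iota).
\end{split}
\end{equation}

\underline{Bound the bias.} We have $\|\pi_t\|\le\alpha\|x_t\|+\alpha\|v_t\|+\sqrt{D_t}$. Young's inequality, \eqref{par} and \eqref{small} give
\begin{equation}\label{bias}
\begin{split}
2\rho\nn{b'}\nn\pi&\le\frac{\rho\alpha m}2\nn x^2+\frac{2\rho\alpha}m\nn{b'}^2+O\Big(\iota\rho M^2+\frac{\iota M\|g^\circ\|}{\sqrt N}\Big)\\
&\le\frac{\rho\alpha m}2\nn x^2+O(\iota\rho M^2+F^\circ).
\end{split}
\end{equation}
The last step uses $1/N\le\rho$.

\underline{Sum the inequalities.} From the definition of $\widetilde\cL_t$,
\[
\widetilde\cL_t\le8\alpha\varepsilon(\|x_t\|^2+\|v_t\|^2)+4D_t+3\|h_t\|^2 .
\]
Also $8\gamma\varepsilon\le400\iota\rho m\le\rho m/2$ for small $\iota$. Since $\hx_0=x^\circ-g^\circ$, \eqref{sc} and \eqref{par} give $\widetilde\cL_0=O(\alpha\varepsilon\|x^\circ\|^2+\|g^\circ\|^2)=O(sF^\circ)$. Summation by parts, \eqref{par}, \eqref{small} and $\gamma\le\iota\rho N/B^2$ now yield
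\begin{equation}\label{parts}
\sum_t\omega_t\E\triangle\widetilde\cL_t\ge-\widetilde\cL_0-\gamma\sum_t\omega_t\E\widetilde\cL_t\ge-\frac{\rho\alpha m}2\nn x^2-O(\iota\rho M^2+sF^\circ).
\end{equation}
Take the weighted sum of \eqref{step}, and insert \eqref{noise1} and \eqref{rem}--\eqref{parts}. The terms in $\nn x^2$ cancel, and
\[
2\rho\theta\omega_K\E F(x_K)+\rho\Big(\frac53-\frac97\Big)\nn g^2+\rho(49-21-27)\frac{\nn v^2}N\le O(\iota\rho M^2+sF^\circ/\iota).
\]
The last two terms on the left sum to at least $\rho M^2/3$. We fix $\iota$ so small that they absorb $O(\iota\rho M^2)$. Then $\omega_K\E F(x_K)\le CsF^\circ/\rho\le Cs^2F^\circ$ for every $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
We may assume $T:=\Tq(\beta,a)<\infty$. It suffices to bound $\gamma_0:=\rho/(5(\rho T+1))$ from above. Let $0<\gamma\le\gamma_0$, $R=e^\gamma$ and $K=\infty$. We use instances with
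\[
n=1,\qquad x^\circ=1,\qquad F_i(x)=H_ix^2/2,\qquad|H_i|\le\ell,\qquad\avg H_i=m .
\]
On each of them $\nn x<\infty$, because $2\gamma T<1$. Put
\[
Q(H):=\Big(\frac H{1+H}\Big)^{k_0},\qquad\cA(w):=1+(1-w)\sum_{j=0}^{s-1}a_jw^j .
\]
By Lemma~\ref{lem:local},
\begin{equation}\label{scalar}
y_{i,t}^+=Q(H_i)y_{i,t}+(1-Q(H_i))x_t,\qquad\hx_t=\avg(1-H_i)y_{i,t}.
\end{equation}
The sequence $(x_t-1)_{t\ge0}$ is the image of $(\hx_t-1)_{t\ge0}$ under $\cA$.

\underline{The sampling noise.} Take all $H_i=m$, and put $\tau:=1-Q(m)\in[1/2,1]$ and $\eta:=\rho\tau m$. By \eqref{scalar} and Jensen's inequality, $\E y_{i,t+1}^2\le(1-\rho\tau)\E y_{i,t}^2+\rho\tau\E x_t^2$. Since $R^2(1-\rho\tau)<1$, each $\nn{y_i}$ is finite.

Let $\bar y_t:=\avg y_{i,t}$, $W_t:=\avg(y_{i,t}-\bar y_t)^2$, $e_t:=x_t-\bar y_t$ and $\zeta_t:=\triangle\bar y_t-\rho\tau e_t$. By \eqref{scalar} and \eqref{sample},
\[
\E_t\zeta_t=0,\qquad\E_t\zeta_t^2=\frac{\rho(1-\rho)\tau^2}{N-1}W_t .
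\]
From $W_{t+1}=\avg(y_{i,t+1}-\bar y_t)^2-(\triangle\bar y_t)^2$ we get
\[
\E_tW_{t+1}=(1-\rho+\rho Q(m)^2)W_t+\rho(1-\rho)\tau^2e_t^2-\E_t\zeta_t^2\ge(1-2\rho)W_t+\rho(1-\rho)\tau^2e_t^2 .
\]
Summing with the weights $R^{2t}$ and using $R\ge1$ gives $\nn{\sqrt W}^2\ge\frac12(1-\rho)\tau^2\nn e^2$. Hence
\begin{equation}\label{noiselow}
\nn\zeta^2\ge\frac{\rho(1-\rho)^2\tau^4}{2N}\nn e^2 .
\end{equation}
Moreover $\nn e>0$. Otherwise $W$ and $\zeta$ would vanish, and $x_t=\bar y_t=1$ for all $t$.

The centered sequences $e'=e-\E e$ and $\bar y'=\bar y-\E\bar y$ satisfy $(1-w)\bar y'=w(\rho\tau e'+\zeta)$ and $e'=((1-m)\cA-1)\bar y'$. Therefore $\rho\tau e'=(\Psi-1)\zeta$, where
\begin{gather*}
\Psi(w):=\frac{1-w}{\chi(w)}=1+\sum_{j\ge1}\Psi_jw^j,\qquad\chi(w):=(1-w)(1-\varphi(w))+\eta w,\\
\varphi(w):=\rho\tau(1-m)\sum_{j=0}^{s-1}a_jw^{j+1}.
\end{gather*}
Orthogonality of the $\zeta_t$ gives $\rho^2\tau^2\nn e^2\ge\nn\zeta^2\sum_{j\ge1}\Psi_j^2R^{2j}$. Since $0<\nn e<\infty$, \eqref{noiselow} implies
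\begin{equation}\label{H2}
\sum_{j\ge1}\Psi_j^2R^{2j}\le\frac{2S}{(1-\rho)^2\tau^2}\le M:=32S .
\end{equation}
In particular, $\Psi$ is analytic on $|w|<R$. As $\chi(1)=\eta\ne0$, the polynomial $\chi$ has no zero there. As $\chi(0)=1$, it is positive on $[0,R)$.

\underline{Part a).} By \eqref{H2} and the Cauchy--Schwarz inequality,
\[
\eta^{-2}=\Psi'(1)^2\le M\sum_{j\ge1}j^2e^{-2\gamma j}=O(M/\gamma^3).
\]
Thus, with an absolute constant $C_1$,
\begin{equation}\label{cube}
\gamma^3\le C_1M\eta^2\le32C_1N\rho^3m^2 .
\end{equation}
Taking $\gamma=\gamma_0$ proves a).

\underline{Parts c) and d).} Suppose that $\Lambda\ge s$ satisfies
\begin{equation}\label{lip}
1-\varphi(w)\le\max\{1-\varphi(w'),0\}+\Lambda(w'-w)\qquad\text{for }0<w\le w'\le1+1/s .
\end{equation}
We show that $\gamma_0\le C_2\eta M\Lambda$, where $C_2:=\max\{C_1,100\}$. If not, take $\gamma:=C_2\eta M\Lambda<\gamma_0$. Then \eqref{cube} gives $\gamma\le\delta:=1/(C_2M\Lambda^2)$. From $\chi(1+\gamma)>0$ we get $1-\varphi(1+\gamma)\le2\eta/\gamma$. By \eqref{lip},
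\[
0<\frac1{\Psi(1-\delta)}\le1-\varphi(1-\delta)+\frac\eta\delta\le\frac{3\eta}\gamma+2\Lambda\delta=\frac5{C_2M\Lambda}.
\]
But \eqref{H2} gives $\Psi(1-\delta)\le1+\sqrt{M/\delta}=1+\sqrt{C_2}M\Lambda<C_2M\Lambda/5$, a contradiction.

If all $a_j\ge0$, then $\varphi(w)\ge(w/w')^s\varphi(w')$. When $w'\ge1$, Bernoulli's inequality gives $(w/w')^s\ge1-s(w'-w)$, and so \eqref{lip} holds with $\Lambda=s$ for such $w'$. The argument above uses only $w'=1+\gamma$. Hence $\gamma_0=O(\rho mSs)$, which is c).

For general $a$, the mean of $\log|\chi|$ over the unit circle is $\log\chi(0)=0$. The mean of $\log^+|\chi|$ therefore equals that of $\log^+(1/|\chi|)$. The latter function is at most $\log^+|\Psi|+\log^+(1/|1-w|)$, so by \eqref{H2} its mean is bounded in terms of $S$. The Poisson formula gives $\log|\chi|\le C_S\sqrt s$ on $|w|=e^{-1/\sqrt s}$. Since $\deg\chi\le s+1$, \eqref{growth} gives the same bound, with a larger $C_S$, on $|w|=1+2/s$. Now $\varphi=1-(\chi-\eta w)/(1-w)$, and Cauchy's estimate yields $|\varphi'|\le e^{C_S\sqrt s}$ on $|w|\le1+1/s$, after a further increase of $C_S$. Thus \eqref{lip} holds with $\Lambda=e^{C_S\sqrt s}$, which proves d).

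\underline{Part b).} Let $c_1>0$ be a small absolute constant. For $m/c_1\le\sigma\le c_1\ell$, give the curvature $m+2\sigma$ to $\lfloor N/3\rfloor$ clients, the curvature $m-\sigma$ to $2\lfloor N/3\rfloor$ clients, and $m$ to the rest. The value $\sigma=0$ denotes the instance with all $H_i=m$. Put
\[
p:=\frac{1-w}{\rho w},\qquad\psi(H):=\frac{(1-H)(1-Q(H))}{1-Q(H)+p},\qquad P_\sigma(w):=\avg\psi(H_i).
\]
By \eqref{scalar}, $\E\triangle y_{i,t}=\rho(1-Q(H_i))\E(x_t-y_{i,t})$. So the series of $\E\hx_t-1$ equals $P_\sigma$ times the series of $\E x_t-1$, minus $m/(1-w)$. Solving gives
\[
\sum_{t\ge0}\E x_t\,w^t=\frac1{1-w}\Big(1-\frac{m\cA}{1-\cA P_\sigma}\Big).
\]
The left side is analytic on $|w|<R$. On the disc $\mathbb D:=\{|w-1|<\gamma\}$ we have $|p|\le1/4$, so $P_\sigma$ is analytic there. A zero of $1-\cA P_\sigma$ is not a zero of $\cA$ and would produce a pole. Hence
\begin{equation}\label{omit}
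1-\cA P_\sigma\ne0\quad\text{on }\mathbb D\text{ for each of these instances}.
\end{equation}

We next estimate $P_\sigma-P_0$. Let $\nu(H):=Q(H)$ if $k_0\ge2$, and $\nu(H):=H^2$ if $k_0=1$. For $k_0\ge2$ we use the identity
\[
\psi(H)=\frac{1-H}{1+p}-\frac{p(1-H)Q(H)}{(1+p)(1+p-Q(H))},
\]
and for $k_0=1$ we expand $\psi(H)=(1-H)/(1+p+pH)$ in powers of $H$. Uniformly in $k_0$ and $|p|\le1/4$, this gives
\[
\psi(H)=(\text{affine function of }H)+p\,\Theta(p)\,\nu(H)\,(1+O(|H|)),
\]
with $\Theta=-(1+p)^{-2}$ for $k_0\ge2$ and $\Theta=(1+2p)(1+p)^{-3}$ for $k_0=1$. The affine part cancels in $P_\sigma-P_0$. For small $c_1$ we have $|\nu(m-\sigma)|\le0.51^2\,\nu(m+2\sigma)$ and $\nu(m)\le c_1^2\,\nu(m+2\sigma)$. Therefore
\begin{equation}\label{gap}
|P_\sigma-P_0|\asymp|p|\,\nu(m+2\sigma)\quad\text{on }\mathbb D .
\end{equation}

Take $\sigma_1:=c_1\ell$. Define $\sigma_2$ by $m+2\sigma_2>0$ and $\nu(m+2\sigma_2)=\nu(m+2\sigma_1)/C_3$, where $C_3$ is a large absolute constant. Since $k\ge2$, we have $m+2\sigma_2\ge\sigma_1/\sqrt{C_3}$. So $m/c_1\le\sigma_2\le\sigma_1$ once $\kappa=\ell/m$ exceeds an absolute constant. By \eqref{omit} and \eqref{gap}, the functions
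\[
\vartheta:=\frac{P_{\sigma_1}-P_0}{P_{\sigma_2}-P_0},\qquad u:=\frac{\cA\,(P_{\sigma_1}-P_0)}{1-\cA P_0}
\]
are analytic on $\mathbb D$, and $2\le|\vartheta|\le C$ by the choice of $C_3$. Moreover
\[
1-\cA P_{\sigma_1}=(1-\cA P_0)(1-u),\qquad1-\cA P_{\sigma_2}=(1-\cA P_0)(1-u/\vartheta).
\]
By \eqref{omit}, the function $(u-1)/(\vartheta-1)$ omits $0$ and $1$ on $\mathbb D$. Its modulus at $w=1$ is at most $1$, because $u(1)=0$. Schottky's theorem gives $u=O(1)$ on $|w-1|\le\gamma/2$, and hence $|u'(1)|=O(1/\gamma)$.

On the other hand, $\cA(1)=1$ and $P_0(1)=1-m$. So \eqref{gap} gives
\[
|u'(1)|\asymp\frac{\nu(m+2\sigma_1)}{\rho m}\ge\frac{(c_1\ell)^k}{\rho m}.
\]
Taking $\gamma=\gamma_0$ proves b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Let $B_*:=(\kappa N)^{k/(3k-1)}$. Put $B:=\min\{Ss,B_*\}$ in case a) and $B:=B_*$ in case b). Since $\kappa B_*^{1/k-1}=B_*^2/N$, both claims say that $\rho$ times the optimal decay time is of order $\kappa B^{1/k-1}$. Note that $B_*\ge(\kappa N)^{1/3}\ge C^{1/3}N$.

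For the upper bound, use $s':=\lceil B/S\rceil$ inertial steps and set the remaining coefficients to zero. Then $B\le Ss'\le2B$, and $s'\le s$ in case a). For large $C$, Theorem~\ref{thm:upper} applies. With the smallest penalty that it allows,
\[
\rho\,T(\beta,a)=O\big(\kappa B^{1/k-1}+B^2/N\big)=O(\kappa B^{1/k-1}),
\]
where the last step uses $B\le B_*$.

For the lower bound, write $\beta=bL$, and let $c$ be the constant of Theorem~\ref{thm:lower}. That theorem bounds $\rho\,\Tq(\beta,a)+1$ from below in each of three cases.
\begin{itemize}
\item If $b\le cB^{1/k}$, part b) gives $c^2\kappa(c/b)^{k-1}\ge c^2\kappa B^{1/k-1}$.
\item If $b>cB^{1/k}$ and $B=B_*$, part a) gives $c\kappa\,b^{2/3}(\kappa N)^{-1/3}\ge c^{5/3}\kappa B^{1/k-1}$.
\item If $b>cB^{1/k}$ and $B=Ss<B_*$, the coefficients are nonnegative, and part c) gives $c\kappa b/B\ge c^2\kappa B^{1/k-1}$.
\end{itemize}
Finally $\kappa B^{1/k-1}\ge B_*^2/N\ge C^{2/3}$, so the additive $1$ is absorbed when $C$ is large.
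\end{proof}

\subsection{Proof of Theorem \ref{thm:signed}}\label{app:signed}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} d) and the lower bound of Theorem~\ref{thm:main} b), both of which hold on quadratics.

For the upper bound, the constants in $O(\cdot)$ and $\asymp$ may depend on $N$ only. Let $\iota>0$ be small in terms of $N$, and let $\Lambda$ be large in terms of $N$ and $\iota$. Write $p:=1-w$.

\underline{Construct a short filter.} Put $\sigma:=\iota/\Lambda$, $r:=1-\sigma$ and
\[
Y_0(w):=(1-rw)^2e^{E(w)},\qquad E(w):=-\frac{\iota w}{1-rw}=\frac\iota r\Big(1-\frac1{1-rw}\Big).
\]
Let $\mathcal B$ be the Taylor polynomial of $1/Y_0$ of degree $\lceil40\Lambda/\sigma\rceil$, and put $Y:=1/\mathcal B$.

Recall that $\re\frac1{1+z}>\frac12$ for $|z|<1$. Hence $\re E\le1$ on $|w|<1/r$. Since $1-rw=\sigma+rp$, we also have $\re E\le1-\Lambda/2$ for $|p|\le\sigma$. On $|w|=1+\sigma/2$ we have $|1-rw|\ge\sigma/2$, so $|1/Y_0|\le4\sigma^{-2}e^{3\Lambda}$. Cauchy's estimates bound $|\mathcal B-1/Y_0|$ by $32\sigma^{-3}e^{-2\Lambda}\le e^{-\Lambda}$ on $|w|\le1+\sigma/4$. On that disc, therefore, $Y$ is analytic and $Y=Y_0(1+O(e^{-\Lambda}))$.

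Put $\eta:=Y(1)\asymp\sigma^2e^{-\Lambda}$ and $\nu:=-Y'(1)/Y(1)$. On $|p|\le\sigma/4$, the function $\log(Y/\eta)$ is analytic and of size $O(\Lambda)$, and $-Y_0'(1)/Y_0(1)=(\Lambda+2r)/\sigma$. Cauchy's estimates give $\nu\asymp\Lambda/\sigma$ and
\begin{equation}\label{inner}
Y=\eta\big(1+\nu p+O(\nu^2|p|^2)\big)\qquad\text{for }|p|\le1/\nu .
\end{equation}
We also have
\begin{equation}\label{outer}
Y=O(|p|^2),\qquad Y-p^2=O(\iota|p|)\qquad\text{for }|p|\ge\iota/\nu,\ |w|\le1+\sigma/4 .
\end{equation}
Indeed, for $\iota/\nu\le|p|\le\sigma$ we have $|Y|=O(\sigma^2e^{-\Lambda/2})\le(\iota/\nu)^2\le|p|^2$. For $|p|\ge\sigma$, use $|1-rw|\le2|p|$, $1-rw-p=\sigma w$ and $e^E-1=O(\iota/|1-rw|)$.

\underline{Choose the parameters.} Let $\delta:=(\eta/\iota)^2$, $\theta:=1/(1+\delta)$ and $\Pi:=p(1-\theta w)=\theta p(p+\delta)$. Define the coefficients and the penalty by
\[
A(w):=1-\rho\sum_ja_jw^{j+1}=(1-(1-\rho)w)(1-\theta w)\mathcal B(w),\qquad\beta:=\frac L{\iota\eta^{1/k}} .
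\]
This uses at most $40\Lambda^2/\iota+3$ inertial steps, and gives $\ell\le\iota$ and $q^k\le\eta$. Put
\[
\gamma:=\tfrac1{128}\min\{\delta,m\eta/\delta\},\qquad R:=1+\gamma .
\]
For large $\Lambda$ we have $\delta\le\iota^2/\nu$ and $\gamma\le\min\{\sigma/4,\rho/8\}$.

\underline{Compute the closed loop.} Lemma~\ref{lem:basic} a) gives $A\,\triangle\hx=-\rho d$, where the series start at $t=-1$. For $\tilde x_t:=x_t-x^\circ$ it follows that
\[
\tilde x=\Big(\frac wp+\frac{1-A}\rho\Big)\triangle\hx=-\Big(\frac Y\Pi-1\Big)d .
\]
If $k_0\ge2$, put $Z:=1$ and $\xi':=0$. If $k_0=1$, put $Z:=\rho w/(1-(1-\rho)w)$ and $\xi_t':=(\triangle h_t-\E_t\triangle h_t)/\rho$. In the latter case, Lemma~\ref{lem:basic} b) gives
\[
b_t=g_t-h_t+2b_t',\qquad h_{t+1}=(1-\rho)h_t+\rho(g_t+b_t'+\xi_t'),\qquad h_0=g^\circ .
\]
Let $J:=2-Z$. In both cases, with $b',\xi,\xi'$ supported on $t\ge0$,
\[
d=\frac{g^\circ}p+\frac{g^\circ}{\rho w}+J(\nabla^2F\,\tilde x+b')+\xi-Z\xi' .
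\]
Along an eigenvector of $\nabla^2F$ with eigenvalue $H\in[m,\ell]$, this gives
\begin{equation}\label{loop}
\tilde x=-\Gamma\Big(\frac{g^\circ}p+\frac{g^\circ}{\rho w}+Jb'+\xi-Z\xi'\Big),
\end{equation}
where
\[
\Gamma:=\frac{Y-\Pi}{(1-HJ)\mathcal D},\qquad\mathcal D:=\Pi+\frac{HJY}{1-HJ}.
\]
Note that $HJ=O(\iota)$ on $|w|\le R$, that $\Gamma(0)=0$, and that $\Gamma(1)=1/H$.

\underline{Bound $\Gamma$.} We claim that $\mathcal D\ne0$ on $|w|\le R$ and that, uniformly in $H$,
\begin{equation}\label{gains}
\max_{|w|=R}|p\Gamma|=O(\iota/\eta),\qquad\int_{|w|=R}|p\Gamma|^2\,|dw|=O(\iota^2).
\end{equation}
Suppose first that $|p|\ge\iota/\nu$. Then $\Pi-p^2=\theta\delta pw=O(\iota|p|^2)$. By \eqref{outer}, $\mathcal D=p^2(1+O(\iota))$ and $p\Gamma=O(\iota)$.

Now let $|p|\le\iota/\nu$. By \eqref{inner}, and since $J$ is analytic near $1$ with $J(1)=1$,
\[
\mathcal D/\theta=\mathcal D_0+O(\psi\nu^2|p|^2)=\mathcal D_0+O(\iota\Delta|p|),\qquad\mathcal D_0:=p^2+\Delta p+\psi .
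\]
Here $\psi:=H\eta/(\theta(1-H))\ge m\eta$ and $\Delta:=\delta+\psi\nu'$, with a real number $\nu'=\nu+O(1)$. Since $\delta\nu'\le1$, we have $\gamma\le\frac1{64}\min\{\Delta,\psi/\Delta\}$. Also $\re p\ge-\gamma$. If $|p|^2\ge4\psi\gamma/\Delta$, then
\[
\re(\mathcal D_0/p)\ge\Delta-\gamma-\psi\gamma/|p|^2\ge\Delta/2 .
\]
Otherwise $|p|^2\le\psi/16$ and $\Delta|p|\le\psi/4$, so $|\mathcal D_0|\ge\psi/2$. In both cases $\mathcal D_0\ne0$ and $|\mathcal D_0|\ge\Delta|p|/2$. Hence $|\mathcal D|\asymp|\mathcal D_0|$ for small $\iota$.

Let $\varrho(p):=\min_\pm|p\pm\mathrm i\sqrt\psi|$. One of the two factors of $p^2+\psi$ has modulus at least $|p|$, so $|\mathcal D_0|\ge|p|(\varrho(p)-\Delta)$. Together with the previous bound, this gives $|p/\mathcal D|=O(1/(\Delta+\varrho(p)))$. Since $\Pi=\mathcal D+O(\eta)$, we have $\Gamma=O(1+\eta/|\mathcal D|)$, and thus
\[
p\Gamma=O\Big(\iota+\frac\eta{\delta+\varrho(p)}\Big).
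\]
The integral of $(\delta+\varrho(p))^{-2}$ over the circle is $O(1/\delta)$. As $\eta^2/\delta=\iota^2$, this proves \eqref{gains}.

\underline{Close the loop.} Fix $K<\infty$, and let $C_*$ denote finite quantities that may depend on the instance and the parameters but not on $K$. By Lemma~\ref{lem:basic}, $\nn{b'}\le2\eta\nn{\sqrt V}$ and $\nn\xi+\nn{\xi'}=O(\nn{\sqrt V})$. Multiply \eqref{loop} by $p$, apply \eqref{filter} and \eqref{gains}, and add the squares over an orthonormal eigenbasis. This gives
\[
\nn{p\tilde x}\le O(\iota)\nn{\sqrt V}+C_* .
\]
The $t$-th term of $p\tilde x$ is $x_t-x_{t-1}$. By Lemma~\ref{lem:local}, $\E_t\avg\|y_{i,t+1}-x_t\|^2\le(1-\rho/2)V_t$. Therefore
\[
(\E V_{t+1})^{1/2}\le(1-\rho/4)(\E V_t)^{1/2}+(\E\|x_{t+1}-x_t\|^2)^{1/2},\qquad V_0=\|x_0-x_{-1}\|^2 .
\]
Since $R(1-\rho/4)\le1-\rho/8$, it follows that $\nn{\sqrt V}=O(\nn{p\tilde x})$. For small $\iota$, the two estimates bound $\nn{\sqrt V}$ uniformly in $K$.

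Along each eigenvector $g^\circ=Hx^\circ$, and the functions $(1-H\Gamma)/p$ and $\Gamma/w$ are analytic on $|w|\le R$. Adding $x^\circ/p$ to \eqref{loop} and using \eqref{filter} shows that $\nn x$ is bounded uniformly in $K$ as well. With $\iota$ now fixed and $m=\iota\eta^{1/k}/\kappa$, we conclude that
\[
\Tq(\beta,a)\le1/\gamma\le C\big(\eta^{-2}+\kappa\eta^{1-1/k}\big).
\]
Finally, take the largest $\Lambda$ with $40\Lambda^2/\iota+3\le s$ and $\sigma^2e^{-\Lambda}\ge\kappa^{-k/(3k-1)}$. It is large enough for the argument above when $s,\kappa\ge C$, and it gives
\[
c\,\kappa^{-k/(3k-1)}\le\eta\le C\big(\kappa^{-k/(3k-1)}+e^{-c\sqrt s}\big).
\]
Since $1-1/k\ge1/2$, the upper bound follows.
\end{proof}

\end{document}
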